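# A Dichotomy for Path Feasibility of String Programs That Branch on Regular Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Programs often compare strings that they have computed from the same input. Path feasibility is decidable for straight-line programs with concatenation, finite transducers and the usual integer operations, but one test for string equality makes it undecidable.

We determine exactly which regular (synchronous) relations can be added to these programs as branch conditions, so that both the relation and its negation may be asserted. Over any alphabet with at least two letters, decidability survives if and only if each added relation satisfies a condition on its syntactic morphism that we call *tolerance*. A relation that is not tolerant lets programs define equality of binary strings. Checking tolerance of a relation given by an NFA is PSPACE-complete. Our decision procedure also admits deterministic two-way and nondeterministic one-way transducers. It covers tests, such as divisibility of the Hamming distance by three, that cost-enriched automata and linear arithmetic cannot express.

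## 1 Introduction

Symbolic execution turns a program path into a constraint. Each conditional on the path contributes either its test or the negation of its test. In string-manipulating code, a test often compares two strings with a common origin, such as a value before and after sanitisation. These tests threaten decidability: if $y$ and $z$ are images of a nonempty input under two morphisms, then asking whether $y=z$ can hold is Post's correspondence problem.

Chen et al. [10] proved path feasibility decidable for $\mathrm{SL}_{\mathrm{int}}$, a language of straight-line programs with concatenation, replaceAll, reverse, finite transducers, length, indexOf and substring. Its assertions inspect one string at a time or compare integers. The integers nevertheless allow some comparisons between strings. In [10], the test $y\ne z$ is programmed by guessing a position and extracting the letters of both strings there. Thus some comparisons are harmless, while others destroy decidability.

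Earlier work controls comparisons in two ways. The first restricts where they occur. Acyclic and chain-free constraints [5, 2] admit expressive relations, but exclude the dependency in the example above. The second restricts the comparisons themselves. The framework of [11] requires assertions to be recognisable relations, a property that is decidable for regular relations [6]. Counting adds disequality and related position constraints [16, 10, 12]. There are also procedures for particular questions, including negated containment [15] and bounds on the Hamming distance between two transducers [3, 13]. None of these results identifies the boundary of decidability. We therefore ask: *which regular relations can be added to $\mathrm{SL}_{\mathrm{int}}$ as branch conditions, with no restriction on their arguments, while keeping path feasibility decidable?*

The method of [10] does not answer this question. It represents constraints by cost-enriched finite automata (CEFAs), each reading one string and computing a few integers. Different strings interact only through these integers. On pairs of strings of length $n$, such a constraint is a union of polynomially many Cartesian products. The test "the Hamming distance of $y$ and $z$ is divisible by three" needs exponentially many. Like equality, it depends on every aligned pair of letters, and the two letters in a pair may come from distant parts of the input. We show that this test can nevertheless be added.

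*Contribution.* We prove a dichotomy for regular relations of arbitrary arity, over alphabets with at least two letters (Theorem 1). All *tolerant* relations and their negations can be added together, and path feasibility remains decidable. Adding any other regular relation and its negation makes it undecidable. Hence $\mathrm{SL}_{\mathrm{int}}$ has a unique largest decidable extension by regular branch conditions. This extension is strictly more expressive than $\mathrm{SL}_{\mathrm{int}}$ (Proposition 4), and one can check in polynomial space whether a relation belongs to it (Proposition 5).

The procedure describes an execution by a single word. We show that this word can always be replaced by a product of boundedly many powers of short words, without changing any length or the outcome of any test. On such words, feasibility is a question of Presburger arithmetic.

Several ingredients have precedents. Rearranging a path into powers of cycles is classical (see [8]), and flat languages serve as underapproximations in string solving [1]. Our Ramsey argument is in the style of the lower bounds for programs over monoids by Barrington and Straubing [7]. Encoding a hard comparison between occurrences of an idempotent is familiar from the communication complexity of regular languages [17]. The new points are the tolerance condition and the proof that it makes flat underapproximation complete.

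Section 2 fixes notation and Section 3 defines the programs. Section 4 states the dichotomy and gives the decision procedure. Section 5 proves undecidability for the remaining relations and examines the decidable class. Section 6 concludes. All deferred proofs are in the appendices.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. The finite alphabet $\Sigma$ contains the letters $0$ and $1$, and $\Sigma_\bot=\Sigma\cup\{\bot\}$ for a fresh padding symbol $\bot$. A *power* is a word $u^n$ with $n\ge0$.

*Regular relations.* A word $w$ over $\Sigma_\bot^k$ has $k$ *tracks* $w^{(1)},\dots,w^{(k)}\in\Sigma_\bot^*$. The *convolution* of $x_1,\dots,x_k\in\Sigma^*$ is the word with tracks $x_j\bot^{n-|x_j|}$, where $n=\max_j|x_j|$. A relation $R\subseteq(\Sigma^*)^k$ is *regular* if the set $L_R$ of convolutions of its tuples is regular. We represent $R$ by a nondeterministic finite automaton (NFA) for $L_R$.

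*Monoids.* The *syntactic morphism* $\eta:(\Sigma_\bot^k)^*\to M$ of $R$ identifies $w$ and $w'$ when $pwq\in L_R\Leftrightarrow pw'q\in L_R$ for all words $p,q$. It is surjective, and $M$ is finite and computable. We write $\omega$ for a positive integer such that $s^\omega$ is idempotent for every $s\in M$. Replacing $\omega$ by a multiple does not change $s^\omega$.

For an idempotent $e$, the set $eMe$ is a monoid with identity $e$. An element $s$ of it is a unit exactly when $s^\omega=e$. By finiteness, a product in $eMe$ is a unit exactly when all its factors are units.

*Transducers.* An NFT is a nondeterministic one-way finite transducer in which each transition reads one letter and writes a word. An FFT is an NFT that computes a partial function. A 2DFT is a deterministic two-way finite transducer.

Let $X$ be a finite set of registers. A *copyless substitution* is a map $\sigma:X\to(\Sigma\cup X)^*$ such that each register occurs at most once in all the words $\sigma(r)$ together. We extend it to a morphism that fixes the letters. Copyless substitutions are closed under composition.

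A *nondeterministic streaming string transducer* (NSST) is an NFA whose transitions and final states carry copyless substitutions. An accepting run with substitutions $\sigma_1,\dots,\sigma_n$ and final substitution $\sigma_f$ outputs $\sigma_1\circ\dots\circ\sigma_n\circ\sigma_f(r)$ with all registers erased, where $r$ is a designated register. NSSTs compute exactly the nondeterministic MSO string transductions, and we use the following consequence.

**Fact 1 ([4, 14]).** *Every NFT and every 2DFT can be effectively converted into an equivalent NSST. The relations computed by NSSTs are effectively closed under composition.*

## 3 String-Manipulating Programs with Comparisons

For a set $\mathcal R$ of regular relations, the programs of $\mathrm{SL}_{\mathrm{int}}[\mathcal R]$ are given by

$$
\begin{aligned}
S::={}&x:=y\cdot z\mid x:=\mathsf{replaceAll}_{E,u}(y)\mid x:=\mathsf{reverse}(y)\mid x:=\mathcal T(y)\mid{}\\
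&x:=\mathsf{substring}(y,t_1,t_2)\mid\mathsf{assert}(\varphi)\mid S;S,\\
\varphi::={}&x\in\mathcal A\mid t_1\mathrel{o}t_2\mid R(x_1,\dots,x_k)\mid\neg R(x_1,\dots,x_k)\mid\varphi\wedge\varphi\mid\varphi\vee\varphi,\\
t::={}&i\mid c\mid ct\mid t+t\mid\mathsf{length}(x)\mid\mathsf{indexOf}_v(x,i).
\end{aligned}
$$

Here $R\in\mathcal R$, $\mathcal A$ is an NFA, $\mathcal T$ is an FFT, and $E$ is a regular expression that does not match the empty word. The words $u\in\Sigma^*$ and $v\in\Sigma^+$ and the integer $c$ are constants, $i$ is an integer variable, and $o$ is an arithmetic comparison.

Programs are in single static assignment form. The *inputs* are the integer variables and the string variables that are never assigned. Taking $\mathcal R=\emptyset$ gives the language $\mathrm{SL}_{\mathrm{int}}$ of [10]. We write $\mathrm{SL}^+[\mathcal R]$ for the extension in which $\mathcal T$ may be any NFT or 2DFT.

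*Semantics.*

- The statement $x:=\mathcal T(y)$ chooses an output of $\mathcal T$ on $y$, and blocks if there is none.
- The function $\mathsf{replaceAll}_{E,u}$ replaces successive leftmost longest matches of $E$ by $u$. It can be converted into an NFT [9].
- The string $\mathsf{substring}(y,t_1,t_2)$ is empty unless $0\le t_1<|y|$ and $t_2>0$. In that case it is the factor of length $\min(t_2,|y|-t_1)$ that starts at position $t_1$.
- The value $\mathsf{indexOf}_v(x,i)$ is the least position at or after $\max(i,0)$ at which $v$ starts in $x$, or $-1$ if there is none.

**Path feasibility problem.** The instance is a program, with NFAs for the relations it uses. The question is whether it has an execution that passes every statement.

A program *defines* the relation consisting of those values of some designated input strings for which such an execution exists.

## 4 A Decision Procedure for Path Feasibility

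We introduce tolerance in Section 4.1, prove a bound on the structure of witnesses in Section 4.2, and assemble the procedure in Section 4.3.

### 4.1 Tolerant Relations

Let $w,w'$ be words of equal length over $\Sigma_\bot^k$. A *mixture* of them is a word $v$ such that $v^{(j)}\in\{w^{(j)},w'^{(j)}\}$ for every $j\in[k]$.

**Definition 1 (Tolerance).** A regular relation with syntactic morphism $\eta$ is *tolerant* if the following holds. Whenever $|w|=|w'|$ and $\eta(w)=\eta(w')=e$ is idempotent, every mixture $v$ of $w$ and $w'$ satisfies

$$(e\,\eta(v)\,e)^\omega=e.$$

Informally, exchanging tracks between two equivalent loops may disturb the comparison, but repeating the exchange cancels the disturbance.

*Example 1 (Regular constraints and equality).* Every unary regular relation is tolerant, since the only mixtures are $w$ and $w'$. Equality is not tolerant. The letters $(0,0)$ and $(1,1)$ both map to the identity, whereas their mixture $(0,1)$ maps to the zero of the monoid.

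*Example 2 (Comparisons in a finite group).* Take a deterministic automaton over $\Sigma^k$ in which every letter permutes the states. Let $R$ consist of the tuples of equal-length strings whose convolution it accepts. Words containing $\bot$ map to zero, and all other words map to units. Definition 1 is trivial when $e$ is zero. Otherwise $e$ is the identity and the mixture contains no $\bot$, so $R$ is tolerant. In particular, for every $q\ge1$, so is

$$\mathrm{Ham}_q=\{(x,y): |x|=|y|\text{ and }q\text{ divides the number of positions where }x,y\text{ differ}\}.$$

**Theorem 1.** *Let $|\Sigma|\ge2$ and let $\mathcal R$ be a set of regular relations over $\Sigma$.*

1. *If every relation in $\mathcal R$ is tolerant, path feasibility for $\mathrm{SL}^+[\mathcal R]$ is decidable. One algorithm works for all such $\mathcal R$.*
2. *If some $R\in\mathcal R$ is not tolerant, path feasibility is undecidable already for $\mathrm{SL}_{\mathrm{int}}[\{R\}]$.*

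For part 1 we need a form of tolerance that lets us change the tracks independently. Define the *$j$-th track type* of $u\in\Sigma_\bot^*$ by

$$\theta_j(u)=\{\eta(w):w^{(j)}=u\}.$$

The map $\theta_j$ is a morphism into the finite monoid of subsets of $M$. For $s,t\in M$, write $s\lhd t$ if there is a word $v$ with $\eta(v)=t$ and $s\in\theta_j(v^{(j)})$ for every $j$. In particular,

$$\theta_j(w^{(j)})=\theta_j(v^{(j)})\text{ for all }j\quad\Longrightarrow\quad\eta(w)\lhd\eta(v).\tag{1}$$

**Lemma 1.** *For a tolerant relation, $\lhd$ has the following properties.*

- (T1) *It is reflexive.*
- (T2) *If $s\lhd t$ and $s'\lhd t'$, then $ss'\lhd tt'$.*
- (T3) *If $e$ is idempotent and $e\lhd t$, then $(ete)^\omega=e$.*

The proof is in Appendix A.

### 4.2 Flat Witnesses

We describe all strings of an execution by one word.

**Definition 2 (Presentations).** A *presentation* consists of a regular language $L\subseteq\Omega^*$, a copyless substitution $\sigma_a$ on a register set $X$ for each $a\in\Omega$, and registers $r_1,\dots,r_m$. For $z=a_1\cdots a_n$, put $\sigma_z=\sigma_{a_1}\circ\dots\circ\sigma_{a_n}$, and let $x_j(z)$ be $\sigma_z(r_j)$ with all registers erased. The presented set is $\{(x_1(z),\dots,x_m(z)):z\in L\}$.

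Fix a presentation and a nonempty finite list of *tests*. Test $\alpha$ applies a tolerant relation, with syntactic morphism $\eta_\alpha$ onto $M_\alpha$, to some of $x_1,\dots,x_m$. Arguments may repeat. Let $W_\alpha(z)$ be the convolution of its arguments.

The *profile* of $z$ consists of all lengths $|x_j(z)|$ and all elements $\eta_\alpha(W_\alpha(z))$. It determines the outcome of every test.

**Proposition 1.** *One can compute $c$ and $N$ such that every $z\in L$ has the same profile as some word of $L$ that is a product of at most $N$ powers of words of length at most $c$.*

To prove this, we replace factors of $z$ by simpler ones. The *skeleton* of a substitution $\sigma$ is obtained by erasing all letters. The registers occurring in $\sigma(r)$ cut it into possibly empty words over $\Sigma$. These words, for all $r\in X$, are the *pieces* of $\sigma$. There are at most $2|X|$ pieces, and substitutions with the same skeleton have corresponding pieces. Induction on $K$, using copylessness, gives the following.

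> **(P)** If $z=z_1\cdots z_K$, then each piece of $\sigma_z$, and hence each $x_j(z)$, is a concatenation of pieces of $\sigma_{z_1},\dots,\sigma_{z_K}$. Each of the latter pieces is used at most once in $\sigma_z$. Their arrangement depends only on the skeletons of the $\sigma_{z_i}$.

Let $\theta$ be the tuple of all track-type morphisms of all tests. For $u\in\Omega^*$, let $\mu(u)$ record the image of $u$ in the syntactic monoid of $L$, the skeleton of $\sigma_u$, and the $\theta$-image of each piece of $\sigma_u$. By (P), $\mu$ is a morphism onto a computable finite monoid.

Write $u\approx u'$ if $\mu(u)=\mu(u')$ and corresponding pieces of $\sigma_u$ and $\sigma_{u'}$ have equal lengths.

**Lemma 2.** *One can compute $c\ge1$ such that every word over $\Omega$ is $\approx$-equivalent to a product of at most $c$ powers of words of length at most $c$.*

Replacing a factor of $z$ by an equivalent one preserves membership in $L$ and all lengths. It may change the outcome of a test. The central step is that, among enough proposed replacements, some can be made together without changing any outcome.

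**Lemma 3.** *One can compute $K$ with the following property. Let $z=z_1\cdots z_K\in L$, and let $z_i'\approx z_i$ for each $i$. For $Y\subseteq[K]$, obtain $z_Y$ by replacing $z_i$ with $z_i'$ for all $i\in Y$. Then, for some nonempty $Y$, the word $z_Y$ belongs to $L$ and has the same profile as $z$.*

*Example 3.* Suppose the only test is $\mathrm{Ham}_3(x_1,x_2)$, and $|x_1(z)|=|x_2(z)|$. Each replacement changes a bounded number of intervals in the two strings and moves nothing else. Among many replacements, there are three that affect pairwise disjoint sets of positions. Their effects on the Hamming distance add up, and any three integers have a nonempty subfamily whose sum is divisible by three.

Lemmas 2 and 3 are proved in Appendices B and C.

*Proof of Proposition 1.* Take $c$ and $K$ from the lemmas and put $N=K(c+1)$. The *weight* of a word is the least number of powers of words of length at most $c$ whose product it is. Choose $z\in L$ of minimum weight with the required profile.

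Suppose its weight is at least $N$. Group an optimal factorisation into $z_1\cdots z_K$, with at least $c+1$ powers in each group. Lemma 2 gives words $z_i'\approx z_i$ of weight at most $c$. Lemma 3 then gives a word $z_Y\in L$ with the same profile and smaller weight, a contradiction. ∎

It remains to evaluate the tests on products of powers.

**Proposition 2.** *Given $u_1,\dots,u_N\in\Omega^*$, one can compute a Presburger formula defining the set of profiles of words in $L\cap u_1^*\cdots u_N^*$, with monoid elements coded as integers.*

The proof is in Appendix D.

### 4.3 The Decision Procedure

Let $S$ be an $\mathrm{SL}^+[\mathcal R]$ program whose relations are tolerant. By Example 1, its regular constraints count as tests. Adding a trivial constraint if necessary, we assume that there is at least one test.

**Step I: Removing indexOf and substring.**

For each term $\mathsf{indexOf}_v(x,i)$, introduce an integer $j$, assert $j=\max(i,0)$, and add $y:=\mathsf{substring}(x,j,\mathsf{length}(x))$. An FFT computes the part $y'$ of $y$ before the first occurrence of $v$, with $y'=y$ if there is none. Replace the term by a fresh integer $n$, and assert

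$$(|y'|<|y|\wedge n=j+|y'|)\ \vee\ (|y'|=|y|\wedge n=-1).$$

For each assignment $x:=\mathsf{substring}(y,t_1,t_2)$, let an NFT guess a factorisation $y=y_1y_2y_3$. It writes each letter after a two-bit code for its part. Two FFTs then extract $y_1$ and $x=y_2$. Assert that $|y_1|=t_1$ and $|x|=\min(t_2,|y|-t_1)$ if $0\le t_1<|y|$ and $t_2>0$, and that $|x|=0$ otherwise.

The assignments now contain no integers. The assertions contain only tests and linear conditions on lengths and integer inputs.

**Step II: Building a presentation.**

List the string variables as $x_1,\dots,x_m$, with the $l$ inputs first and the others in order of assignment. Let $\#$ be a fresh symbol. The assignment to $x_{j+1}$ extends $x_1\#\cdots x_j\#$ to $x_1\#\cdots x_{j+1}\#$.

For concatenation, reversal and 2DFTs, this extension is computed by a 2DFT. For an NFT, including $\mathsf{replaceAll}$, a 2DFT first appends a copy of the argument, and an NFT then transforms the last field. A final NFT tags each letter with the number of its field. By Fact 1, the whole composition is computed by an NSST reading $x_1\#\cdots x_l\#$.

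Let $\Omega$ consist of its transitions and final states. Let $L$ consist of its accepting runs, each followed by its last state. Take $m$ disjoint copies of its registers. In copy $j$, retain only the letters tagged $j$ and remove their tags, and let $r_j$ be the designated register. This presents exactly the tuples of strings permitted by the assignments.

**Step III: Enumerating flat patterns.**

Compute $c$ and $N$ by Proposition 1. List all tuples $(u_1,\dots,u_N)$ of words over $\Omega$ of length at most $c$. Every profile of a word in $L$ is attained in one of the languages $L\cap u_1^*\cdots u_N^*$.

**Step IV: Checking the assertions.**

The disjunction of the formulas from Proposition 2 defines the set of all profiles. Whether the assertions hold is a Presburger condition on the profile and the integer inputs. The program is feasible exactly when the conjunction of these two conditions is satisfiable, which is decidable. This proves Theorem 1(1). ∎

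*Remark 1.* Every binary rational relation $T$ has the form $\{(g(z),h(z)):z\in L\}$ for morphisms $g,h$ and a regular language $L$. Hence, given $T$ and a tolerant binary relation $R$, both $T\cap R=\emptyset$ and $T\subseteq R$ are decidable. The intersection problems in [5] mainly concern the other setting, where the rational relation is fixed and the regular one is arbitrary.

## 5 The Boundary of Decidability

### 5.1 Undecidability

**Proposition 3.** *If a regular relation $R$ is not tolerant, then some $\mathrm{SL}_{\mathrm{int}}[\{R\}]$ program defines equality on $\{0,1\}^+$.*

The proof is in Appendix E. To deduce Theorem 1(2), take an instance of Post's correspondence problem with nonerasing morphisms $g,h:A^*\to\{0,1\}^*$. A regular constraint makes the input a fixed-length binary encoding of some $z\in A^+$. Two FFTs compute $g(z)$ and $h(z)$, and the program of Proposition 3 compares them. The resulting program is feasible exactly when the instance has a solution. ∎

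The same reduction works for any program defining equality on $\{0,1\}^+$. Thus $\mathrm{SL}_{\mathrm{int}}[\mathcal R]$ is undecidable exactly when it defines this equality.

For example, the prefix order and the lexicographic order are not tolerant, because two tests define equality. Neither is "equal length and Hamming distance at most $d$", since applying it to $x0^d$ and $y1^d$ tests $x=y$.

### 5.2 Expressiveness and Recognition

Tolerant relations do more than abbreviate existing programs.

**Proposition 4.** *The tolerant relation $\mathrm{Ham}_3$ is not definable in $\mathrm{SL}^+[\emptyset]$, and hence not in $\mathrm{SL}_{\mathrm{int}}$. For positive multiples $n$ of three, its restriction to binary strings of length $n$ is not a union of fewer than $2^{n-2}$ Cartesian products.*

The second statement also excludes any representation by CEFAs on the separate strings together with an arithmetic condition on their registers. Indeed, fixed CEFAs produce only polynomially many register vectors on strings of length $n$.

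A solver can check for itself whether a proposed comparison is admissible.

**Proposition 5.** *Deciding whether a regular relation given by an NFA is tolerant is PSPACE-complete. Hardness holds for binary relations over a three-letter alphabet.*

The proofs are in Appendices F and G.

## 6 Conclusion

Among regular branch conditions, the ability to define string equality is the only obstacle to deciding path feasibility for $\mathrm{SL}_{\mathrm{int}}$. This obstacle can be detected from the syntactic morphism. In its absence, every feasible program has a flat witness with a computably bounded pattern.

The procedure has not been implemented, and its bounds come from Ramsey's theorem. We do not know whether the EXPSPACE bound of [10] extends to tolerant tests. We also leave open the classification of relations that may be asserted with only one sign. Disequality shows that the answer must differ, since it is definable in $\mathrm{SL}_{\mathrm{int}}$ but is not tolerant.

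## A Proof of Lemma 1

Property (T1) follows from (1) and surjectivity of $\eta$. For (T2), concatenate the two witnessing words and use that each $\theta_j$ is a morphism.

For (T3), let $v$ witness $e\lhd t$. There are words $w_1,\dots,w_k$ with $\eta(w_j)=e$ and $w_j^{(j)}=v^{(j)}$. All have length $|v|$. Let $v_j$ take its first $j$ tracks from $v$ and its other tracks from $w_1$. Thus $v_1=w_1$ and $v_k=v$.

We show by induction that $(e\eta(v_j)e)^\omega=e$. This is clear for $j=1$. If it holds for $j<k$, the words

$$(w_1v_jw_1)^\omega\qquad\text{and}\qquad(w_1w_{j+1}w_1)^\omega$$

have equal length and both map to $e$. Recall that $\omega$ is an integer. Taking track $j+1$ from the second word and all other tracks from the first gives $(w_1v_{j+1}w_1)^\omega$. Tolerance yields $(e\eta(v_{j+1})e)^{\omega^2}=e$, which is the claim for $j+1$. The case $j=k$ is (T3). ∎

## B Proof of Lemma 2

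Let $Q=\mu(\Omega^*)$. Form a graph on $Q\times Q$ with an $a$-labelled edge

$$(p,\mu(a)q)\longrightarrow(p\mu(a),q)$$

for each triple $(p,a,q)\in Q\times\Omega\times Q$. Let it have $n$ vertices and $b$ edges. A word $u$ labels a path from $(1,\mu(u))$ to $(\mu(u),1)$.

Consider any path with these endpoints, and let $u'$ be its label. Then $\mu(u')=\mu(u)$. At an occurrence of $a$ with $u'=vav'$, the path uses the triple $(\mu(v),a,\mu(v'))$. This follows by forward induction for the first coordinate and backward induction for the second. By (P), this triple determines how many letters the occurrence contributes to each piece of $\sigma_{u'}$. Hence two such paths that use each edge equally often have $\approx$-equivalent labels.

Cut the path of $u$ at the first visit to each vertex, obtaining at most $n$ segments. Within each segment, remove simple cycles until no vertex repeats. The remaining path has length less than $n^2$ and still visits every vertex of the original path.

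Reinsert the removed cycles, placing all copies of the same cycle consecutively at a visit to its initial vertex. There are at most $(b+1)^n$ different simple cycles, each of length at most $n$. The new path has the original endpoints and edge multiplicities. Counting each remaining letter as a first power, its label has the required form for $c=n^2+(b+1)^n$. ∎

## C Proof of Lemma 3

We begin with a statement about finite monoids. Let $M$ carry a relation $\lhd$ satisfying (T1)–(T3). A *switching product* over a finite index set $I$ is an expression

$$P=c_0\,[i_1:s_1,t_1]\,c_1\cdots[i_r:s_r,t_r]\,c_r,$$

where $c_l\in M$, $i_l\in I$ and $s_l\lhd t_l$. For $Y\subseteq I$, the value $P(Y)$ is obtained by using $t_l$ when $i_l\in Y$ (the switch is *on*) and $s_l$ otherwise (it is *off*).

**Lemma 4.** *From $M$ and $D\ge1$ one can compute $K_0$ with the following property. If $|I|\ge K_0$ and each index occurs at most $D$ times in $P$, then $P(Y)=P(\emptyset)$ for some nonempty $Y\subseteq I$.*

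*Proof.* Append switches $[i:1,1]$ until every index occurs exactly $D$ times. Let $p_1(i)<\dots<p_D(i)$ be the positions of the switches of $i$. Order $I$ arbitrarily, choose $\omega\ge D$, and put $n=2\omega+3$.

*Choosing homogeneous indices.* Colour a pair $i<j$ as follows. Turn off the switches of all other indices, multiply adjacent constants, and rename $i,j$ as $1,2$. The colour is the resulting switching product. There are at most $(2|M|^2)^{2D}|M|^{2D+1}$ colours. Ramsey's theorem gives a computable $K_0$ that guarantees a set $H=\{h_1<\dots<h_n\}$ whose pairs all have the same colour. From now on, switches with indices outside $H$ stay off and count as constants.

*The order of the switches.* Call $a\in[D-1]$ a *break* if $p_a(j)<p_{a+1}(i)$ for all $i,j\in H$. If $a$ is not a break, some distinct $i,j\in H$ satisfy

$$p_a(i)<p_{a+1}(i)<p_a(j)<p_{a+1}(j).\tag{2}$$

By homogeneity, (2) then holds for all $i<j$ in $H$, or for all $i>j$ in $H$. In the first case $p_a$ and $p_{a+1}$ are both increasing on $H$. In the second they are both decreasing.

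The breaks divide $[D]$ into intervals. Fix one, say $[a,b]$. The functions $p_a,\dots,p_b$ are all increasing or all decreasing; when $a=b$, this follows directly from homogeneity. Suppose they are increasing. If $a<b$, then (2) gives

$$p_b(h_1)<p_{b-1}(h_2)<\dots<p_a(h_{b-a+1}).$$

Homogeneity now gives $p_b(i)<p_a(j)$ for all $i<j$ in $H$. This also holds when $a=b$.

Call the part of $P$ from $p_a(i)$ to $p_b(i)$ the *stretch* of $i$. The stretches are therefore disjoint and appear in the order $h_1,\dots,h_n$. In the decreasing case, the symmetric argument gives the reverse order. Call the part of $P$ from the first stretch through the last the *span* of $[a,b]$. By the definition of a break, different intervals have disjoint spans. Consequently, the stretch of $i$ contains only switches of $i$, and the gaps between consecutive stretches contain only constants.

*Evaluating a span.* The colour of a pair determines the off and on values of both its stretches. Since $n\ge3$, all stretches in the span have the same off value $s$ and the same on value $t$. By (T1) and (T2), $s\lhd t$.

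The colour also determines the product $d$ of everything strictly between the two stretches, with all switches off. Applying this to three indices gives $d=dsd$. Hence $e=sd$ is idempotent, and $e\lhd f$ for $f=td$.

Take $Y=\{h_3,h_5,\dots,h_{2\omega+1}\}$. This set is nonempty and is unchanged by reversing the order of $H$. In either direction, the span therefore has value

$$ee(fe)^\omega s=(efe)^\omega s=es,$$

by (T3). With all switches off, its value is $e^{n-1}s=es$. The same $Y$ thus preserves the value of every span, and so $P(Y)=P(\emptyset)$. ∎

We now prove Lemma 3. Let $M=\prod_\alpha M_\alpha$, with $\lhd$ defined componentwise. By Lemma 1, it satisfies (T1)–(T3). Let $B$ be the sum of the arities of the tests, and put $D=2|X|B$. Take $K_0$ from Lemma 4 and set

$$K=(2DB+1)K_0.$$

For every $Y$, the definition of $\approx$ and (P) show that $z_Y\in L$ and $|x_j(z_Y)|=|x_j(z)|$ for all $j$. It remains to preserve the values $\eta_\alpha(W_\alpha(z))$.

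*Selecting replacements that do not overlap.* By (P), each track of $W_\alpha(z_Y)$ is a concatenation of pieces, followed by padding. Each nonempty piece occupies an interval of positions that does not depend on $Y$. Call this interval, in this track, a *slot*. Its *owner* is the index $i$ of the factor that supplies the piece. Each index owns at most $D$ slots in all.

Join two distinct indices by an edge if they own slots that share a position in the same $W_\alpha$. When two intervals intersect, one contains the first position of the other. The first position of a slot lies in at most $B$ slots, one per track. The graph therefore has at most $KDB$ edges and average degree at most $2DB$. By Turán's bound, it has an independent set $I$ of size at least $K/(2DB+1)=K_0$.

*Forming a switching product.* In each $W_\alpha$, group the slots owned by members of $I$ into connected components under intersection. Each component covers an interval of positions, which we call a *zone*. Different zones are disjoint. By independence, all slots of a component have the same owner. Each index owns at most $D$ zones.

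Let $Y\subseteq I$. Outside the zones, $W_\alpha(z_Y)$ does not depend on $Y$. A zone owned by $i$ contains a fixed word $w$ when $i\notin Y$, and a fixed word $v$ when $i\in Y$. Every slot of $i$ that meets the zone lies entirely inside it. Thus each track of $v$ arises from the corresponding track of $w$ by replacing whole pieces with pieces of the same $\theta$-image. By (1), $\eta_\alpha(w)\lhd\eta_\alpha(v)$.

It follows that $\eta_\alpha(W_\alpha(z_Y))$ is the value of a switching product over $I$, with one switch per zone. Embed each $M_\alpha$ in $M$ by putting identities in the other coordinates, and concatenate these products. The result has value $(\eta_\alpha(W_\alpha(z_Y)))_\alpha$, and each index occurs in it at most $D$ times. Lemma 4 supplies the required nonempty $Y$. ∎

## D Proof of Proposition 2

Write $z=u_1^{n_1}\cdots u_N^{n_N}$. Choose $h\ge1$ such that every $\mu(u_i^h)$ is idempotent. We split into finitely many cases. In each, every $n_i$ is either a constant below $h$, or has the form $d_i+h(m_i+1)$ with fixed $0\le d_i<h$ and a variable $m_i\in\mathbb N$. Within a case, $\mu(z)$ is constant, so we can discard the cases with $z\notin L$.

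*The strings.* Let $\tau=\sigma_{u_i^h}$, whose skeleton is idempotent. Suppose a register $r'$ occurs in $\tau(r)$. Then it occurs in $\tau(\tau(r))$, and so in $\tau(r'')$ for some $r''$ occurring in $\tau(r)$. Copylessness forces $r''=r$. Hence, for every $r$, either $\tau(r)\in\Sigma^*$ or $\tau(r)=\lambda r\rho$ for some words $\lambda,\rho$.

In the second case, a register $r'$ of $\lambda\rho$ cannot also occur in $\tau(r')$, so $\tau(r')\in\Sigma^*$. Therefore $\tau(\lambda),\tau(\rho)\in\Sigma^*$, and

$$\tau^{m_i+1}(r)=\tau(\lambda)^{m_i}\,\lambda r\rho\,\tau(\rho)^{m_i}.$$

In the first case, $\tau^{m_i+1}(r)=\tau(r)$. Composing these expressions writes each $x_j(z)$ as a fixed product of powers of known nonempty words. Every exponent is $1$ or one of the variables $m_i$. In particular, the endpoints of these powers, and the lengths $|x_j(z)|$, are affine functions of the variables.

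*The tests.* Fix a test $\alpha$, and let $p$ be a common multiple of the lengths of the known words. Split further according to the order, including ties, of all endpoints in its arguments, and according to their residues modulo $p$. These are finitely many Presburger conditions.

In each case, the endpoints cut $W_\alpha(z)$ into a fixed number of segments. Within a segment, each track is padding or is a factor of a power of a known word, starting at a known offset in that word. The segment is therefore the prefix of length $\ell$ of $bbb\cdots$, where $b$ is a known word of length $p$ and $\ell$ is affine in the variables.

The $\eta_\alpha$-image of this prefix is an ultimately periodic function of $\ell$, with computable threshold and period. Thus every condition $\eta_\alpha(W_\alpha(z))=s$ is effectively Presburger-definable. Conjoin these conditions with the length equations, quantify the variables $m_i$ existentially, and take the disjunction over all cases. ∎

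## E Proof of Proposition 3

Let $w,w',e,v$ violate Definition 1. Say that $v$ takes the tracks in $J$ from $w$ and the others from $w'$. Let $v'$ be the opposite mixture. The element $e\eta(v)e$ is not a unit of $eMe$. In particular, $w$ is nonempty and $e$ is not a zero of $M$.

*Padding.* A word that is not a factor of any word in $L_R$ maps to a zero. Since $\eta(ww'w)=e$, the word $ww'w$ is therefore a factor of a convolution, and each of its tracks lies in $\Sigma^*\bot^*$. So each track either consists of $\bot$ in both $w$ and $w'$, or contains no $\bot$ in either. Call tracks of the second kind *live*.

*Encoding bits.* Put

$$C_0=w\,w\,w\,w'\,w,\qquad C_1=w\,w'\,w\,w\,w.$$

Let $C_{ab}$ take the tracks in $J$ from $C_a$ and the others from $C_b$. Then $\eta(C_{00})=\eta(C_{11})=e$. The other two words are

$$C_{01}=w\,v\,w\,v'\,w,\qquad C_{10}=w\,v'\,w\,v\,w.$$

Their images are products in $eMe$ with the factor $e\eta(v)e$, so they are not units.

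For $x,y\in\{0,1\}^n$ with $n\ge1$, let $C(x,y)=C_{x_1y_1}\cdots C_{x_ny_n}$. It follows that

$$\eta(C(x,y))=e\iff x=y.\tag{3}$$

Each live track of $C(x,y)$ is the image of $x$ or of $y$ under a fixed morphism into $\Sigma^*$, and can be computed by an FFT.

*Testing the syntactic class.* For each $s\ne e$ in $M$, choose a context $(p,q)$ that distinguishes $s$ from $e$. Then $\eta(C(x,y))=e$ exactly when

$$p\,C(x,y)\,q\in L_R\iff p\,w\,q\in L_R\tag{4}$$

holds for all these finitely many contexts.

The words $C(x,y)$ and $w$ are nonempty and have the same live tracks. Hence $pC(x,y)q$ is a convolution exactly when $pwq$ is. If neither is, (4) holds automatically. Otherwise, $pC(x,y)q$ is the convolution of the strings obtained by deleting $\bot$ from its tracks. These strings are computed by concatenating constants with the live tracks of $C(x,y)$. Constants are available as inputs with singleton regular constraints.

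The right side of (4) is a fixed truth value, so (4) is an assertion of $R$ or of $\neg R$ on these strings. The required program asserts $x,y\in\{0,1\}^+$ and $\mathsf{length}(x)=\mathsf{length}(y)$, computes the strings, and makes these assertions. By (3), it defines equality on $\{0,1\}^+$. ∎

## F Proof of Proposition 4

Let $H_n$ be the restriction of $\mathrm{Ham}_3$ to binary strings of length $n$, where $n$ is a positive multiple of three. We use the standard linear-algebra bound for inner products.

Map the bits to $1,-1\in\mathbb F_3$. Two strings at distance $d$ then have inner product $n-2d=d$ in $\mathbb F_3$. If $A\times B\subseteq H_n$, the spans of $A$ and $B$ are orthogonal, so their dimensions sum to at most $n$. A subspace of dimension $r$ projects injectively onto some $r$ coordinates, and so contains at most $2^r$ vectors with entries $\pm1$. Hence $|A||B|\le2^n$.

On the other hand, $|H_n|\ge2^{2n-2}$. After choosing $x$ and the first $n-2$ bits of $y$, one can choose the last two bits to make the distance divisible by three. At least $2^{n-2}$ products are therefore needed.

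Now suppose an $\mathrm{SL}^+[\emptyset]$ program defines $\mathrm{Ham}_3$ on its first two string inputs. Apply Steps I and II. All tests are unary, and for a unary test $\theta_1(u)=\{\eta(u)\}$. By (P), replacing any factor of a word in $L$ by an $\approx$-equivalent one preserves its profile.

For each $(x,y)\in H_n$, choose a word $uv\in L$ describing a successful execution, where $u$ consists of the $n$ transitions that read $x$. The pieces of $\sigma_u$ have length $O(n)$, so these prefixes fall into $n^{O(1)}$ classes of $\approx$.

Suppose $uv$ and $u'v'$ were chosen for $(x,y)$ and $(x',y')$, and $u\approx u'$. Then $uv'\in L$ has the profile of $u'v'$, and it reads the inputs $x,y'$. Hence $(x,y')\in H_n$. This expresses $H_n$ as a union of polynomially many products, one per class, which is impossible for large $n$. ∎

## G Proof of Proposition 5

*Upper bound.* Represent a word by its Boolean transition matrix in the given NFA. Two such matrices have different syntactic images exactly when some context distinguishes them. A context can be guessed letter by letter while storing only sets of states. By Savitch's theorem, syntactic equivalence $\equiv$ of matrices is decidable in polynomial space.

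To find a violation of tolerance, guess a set of tracks and then guess $w,w'$ simultaneously, letter by letter. Store only the matrices $U,U',V$ of $w$, $w'$ and their mixture. Check that $U\equiv U'\equiv U^2$. Compute successive powers of $UVU$ until an idempotent matrix $F$ is reached, and check that $F\not\equiv U$. This takes nondeterministic polynomial space, so tolerance is in PSPACE.

*Lower bound.* As in the hardness proof for recognisability in [6], we reduce from NFA universality. Given an NFA $\mathcal A$ over $\{0,1\}$, let $R_{\mathcal A}$ consist of the pairs $(u\#x,u'\#y)$ such that $u,u',x,y\in\{0,1\}^*$, $|u|=|u'|$, and $\mathcal A$ accepts $u$ or $x=y$. An NFA for this relation over $\Sigma=\{0,1,\#\}$ can be built in polynomial time.

If $\mathcal A$ is universal, the relation says that both strings contain exactly one $\#$, at the same position. This condition and its negation are expressible in $\mathrm{SL}_{\mathrm{int}}$ by regular constraints and $\mathsf{indexOf}$. Adding the relation preserves decidability, so it is tolerant by Theorem 1(2).

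If $\mathcal A$ rejects some $u$, then $R_{\mathcal A}(u\#x,u\#y)$ defines equality of binary strings. Adding the relation makes path feasibility undecidable, so it is not tolerant by Theorem 1(1). ∎
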